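# SMALL PROBE PANELS DETERMINE THE CLONAL STRUCTURE OF TUMORS WITH BOUNDED RECURRENCE

Claude

*Autonomous unpublished manuscript*

Single-cell assays often reveal only a few loci in each cell, while a model of tumor progression needs the joint states of many. We determine when the second can be inferred from the first. Suppose that copy numbers are bounded and that the clones of a tumor lie on a phylogeny in which each of $d$ loci changes at most $h$ times. We show that the clones and their frequencies are determined by measuring, in separate cells, all panels of $\kappa(h)=\log_2h+\log_2\log_2h+O(1)$ loci. This size is independent of the numbers of loci and clones. It is optimal for a set of $h$ of density one, and within one of optimal for all large $h$. For fixed $h$, the reconstruction needs only polynomial time and polynomially many cells. Between two such tumors with at most $n$ clones, errors in panel frequencies are amplified by at most $n^{1+o(1)}$, and the exponent is best possible. More generally, in any model of possible clone sets that is closed under deleting loci, a fixed panel size that suffices with unlimited data also suffices with polynomial data and time.

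## 1. INTRODUCTION

A tumor contains cells at several stages of progression, so a census of its cells carries information about its history. Pennington et al. [11] used this observation to build phylogenies from fluorescent *in situ* hybridization (FISH) counts. One of their assays measured Her-2/neu together with chromosome 17, and another measured p53 together with chromosome 17. They noted that the assay severely restricts the number of probes per cell, and proposed inferring joint states computationally from different probe sets. Later methods model several probes jointly [1] or merge single-gene trees by integer programming [4]. The same difficulty arises in very low coverage sequencing, where each cell shows a small random subset of the mutated loci [9].

It is not evident that such an inference is possible. An equal mixture of the copy-number states $(2,2)$ and $(3,3)$ cannot be distinguished, one locus at a time, from an equal mixture of $(2,3)$ and $(3,2)$. If each mutation arises once and is never lost, pairs of loci settle the matter, as in the classical theory of perfect phylogeny [5]. But copy numbers are gained and lost repeatedly, and a genome duplication changes many of them at once.

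The general problem is known as population recovery [3]. About $\log_2n$ coordinates at a time are necessary and sufficient to identify an arbitrary population of $n$ types [6]. Wigderson and Yehudayoff [16] showed how to work with that many coordinates while amplifying errors by $n^{O(\log n)}$. Better bounds are known when samples show all coordinates with independent noise [7, 2], or a constant fraction $p$ of them [8, 12]. The polynomial bounds have exponents that grow as the signal weakens. For instance, when $p<1/2$, estimating each frequency of an unrestricted population to within $\delta$ takes $\delta^{-2(1-p)/p}$ samples, up to logarithmic factors [12]. Finally, Smolensky [15] showed that every function on a binary set of VC dimension $k$ is a polynomial of degree at most $k$. This gives identifiability from small panels for known clone sets of that dimension, but no polynomial error bound. We know of no previous polynomial guarantee for panels of constant size and unboundedly many clones under general recurrent gain and loss.

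**Our contributions:** We show that the required panel size is governed by the number $h$ of times that a single locus changes on the phylogeny. Put

$$\kappa(h)=\min\{k\ge1:\ 2^k>(k+1)h\}.$$

Thus two probes cover $h=1$, four cover $h\le3$, and eight cover $h\le28$. With bounded copy numbers, and with data from every panel of the stated size, we prove the following.

* Panels of size $\kappa(h)$ determine the tumor. For a set of $h$ of density one, smaller panels do not (Theorem 3.1).
* For fixed $h$, the error amplification between two such tumors is nearly linear in the number of clones, which is optimal (Theorem 3.2). An algorithm recovers the tumor from polynomially many cells in polynomial time (Theorem 3.3).
* In every model closed under deleting loci, identifiability from panels of a fixed size implies efficient recovery from panels of that same size (Theorem 3.4).
* For fixed $h$, if each locus is read independently with probability $p$, the worst-case number of cells scales as $p^{-k}$, where $k$ is the least sufficient panel size (Theorem 3.5).

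The upper bound in the first item is a short extension of an argument of Kahle [6]. The main work lies in controlling errors while the panel size stays constant. What we recover is the joint distribution of cell states, which is the input that tree-building methods would obtain from measuring every locus in every cell.

## 2. METHODS

The analysis passes through three scales. We reduce the whole set of loci to panels of polynomial or polylogarithmic size. We repeat this reduction until the size is constant. We then reduce that constant to $\kappa(h)$. This section supplies these steps, beginning with the last, and then gives the reconstruction algorithm.

### 2.1. Input Data

Copy numbers lie in $\Sigma=\{0,\dots,q\}$, where $q\ge3$ is fixed and larger counts are pooled. All constants may depend on $q$. A *profile* is an element of $\Sigma^d$. A *tumor* is a probability distribution $\mu$ on profiles, and the points of its support are its *clones*.

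A *panel* is a set $S\subseteq[d]$ of loci. We write $x_S$ and $X_S$ for the projections of a profile and of a set. We write $g_S$ for the marginal of a function $g:\Sigma^d\to\mathbb R$. Assaying a cell with panel $S$ gives an independent sample from $\mu_S$.

A *$k$-pattern* is a set $P=\{z:z_S=a\}$ with $|S|\le k$. Define

$$g(P)=\sum_{z\in P}g(z),\qquad [g]_k=\max_{k\text{-patterns }P}|g(P)|,\qquad \|g\|_1=\sum_z|g(z)|.$$

Thus $[\mu-\nu]_k$ is the largest difference between two tumors that is visible with $k$ probes. Note that $[g_S]_k\le[g]_k$.

### 2.2. Phylogeny Model

A *phylogeny* is a rooted tree whose nodes are labeled by profiles, with root $(2,\dots,2)$. An edge may change any loci by any amounts. This includes gene gain and loss, chromosome gain and loss, and genome duplication. The *recurrence* of a phylogeny is the maximum, over loci, of the number of edges on which that locus changes.

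A set of profiles is *$h$-bounded* if it is contained in the label set of a phylogeny of recurrence at most $h$, where $h\ge1$. A tumor is $h$-bounded if its support is. Ancestors need not survive in the tumor, and the phylogeny need not be known.

We use three facts about an $h$-bounded set $X$.

**(F1)** Its projections are $h$-bounded. Its union with another $h$-bounded set is $2h$-bounded, by joining the two phylogenies at their roots.

**(F2)** The set $X_S$ lies in a set of at most $1+h|S|$ profiles that is connected under single-locus changes. To see this, project the phylogeny, contract edges with no change, and subdivide the others into single-locus steps. In particular, $|X|\le1+hd$.

**(F3)** The set $X$ can be listed so that each locus changes at most $2h$ times along the list. List it in order of first appearance in a tour that crosses each edge twice.

We say that $Z\subseteq\Sigma^d$ *contains a box on $S$* if $Z_S$ contains a product of $|S|$ two-element sets. Natarajan's lemma [10; 13, Lemma 29.4] states that if $Z$ contains no box on $k+1$ loci, then

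$$|Z|\le\big((q+1)^2d\big)^k.\tag{1}$$

### 2.3. Enlarging a Panel

Kahle [6] showed that a nonzero table with vanishing low-order marginals has exponentially many negative entries. We need a quantitative form of this fact.

**Lemma 2.1.** *Let $X$ be $h$-bounded, let $g\ge0$ outside $X$, and let $\kappa=\kappa(h)$. For every $K$,*

$$[g]_K\le(2q)^{K(K+1)}[g]_\kappa .$$

**Proof.** It suffices to show that $[g]_m\le(2q)^{2m}[g]_{m-1}$ for $m>\kappa$. After projecting, we may assume that there are exactly $m$ loci. Put $\delta=[g]_{m-1}$.

A *$j$-slice* is obtained by letting $j$ loci vary and fixing the others. Every 1-slice has sum at most $\delta$ in absolute value. Consequently, an entry of magnitude $M>2\delta$ has a *partner* in each 1-slice through it: an entry of opposite sign and magnitude greater than $M/(2q)$.

We claim that, for $j\ge1$, a $j$-slice with an entry of magnitude $M>(2q)^j\delta$ has at least $2^{j-1}$ negative entries of magnitude at least $M/(2q)^j$. For $j=1$, either the entry or its partner is negative. For $j>1$, the entry and a partner lie in disjoint $(j-1)$-slices, and induction applies to both.

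Suppose now that some entry has magnitude $M>(2q)^{2m}\delta$. The claim gives $2^{m-1}$ negative entries of magnitude greater than $(2q)^m\delta$. By (F2), all negative entries lie in a connected set $Y$ with $|Y|\le1+hm$. Since $2^k/(k+1)$ is nondecreasing and $m>\kappa$, we have $1+hm\le2^{m-1}$. Hence $Y$ consists exactly of the entries just found.

Two of them therefore differ at a single locus $i$. The 1-slice through them also has a positive entry of magnitude greater than $(2q)^{m-1}\delta$. These three entries lie in three disjoint $(m-1)$-slices, obtained by fixing locus $i$. By the claim, each slice has at least $2^{m-2}$ negative entries. This contradicts $|Y|\le2^{m-1}$. □

The factor in Lemma 2.1 is far too large to use with $K=d$. The next two subsections show that constant $K$ is enough.

### 2.4. Isolating a Clone

Given $g$ supported on $X$, we seek a pattern in which one point outweighs all the others. Algorithm 2.1 is a weighted variant of the partial identification method of [16], with a parameter $L\ge2$ that trades panel size against error.

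**Algorithm 2.1.** Search for a dominant point

1. Choose $x\in X$ maximizing $|g(x)|$, and set $S=\emptyset$.
2. Let $Y=\{y\in X:y_S=x_S\}$. If $\sum_{y\in Y\setminus\{x\}}|g(y)|\le|g(x)|/2$, return the pattern $\{z:z_S=x_S\}$.
3. If at least $|Y|/L$ points of $Y$ differ from $x$ at some locus $i$, add $i$ to $S$ and go to step 2.
4. Otherwise choose $y\in Y\setminus\{x\}$ maximizing $|g(y)|$. Add to $S$ a locus at which $y$ differs from $x$, replace $x$ by $y$, and go to step 2.

**Lemma 2.2.** *If $|X|=n$, the algorithm returns a pattern $P$ on at most $L\ln n$ loci, with*

$$\|g\|_1\le(2n)^{1+\log_Ln}\,|g(P)|.$$

**Proof.** Step 3 multiplies $|Y|$ by at most $1-1/L$. Step 4 multiplies it by at most $1/L\le1-1/L$. Since $Y$ is never empty, at most $L\ln n$ loci are added, and step 4 is executed at most $\log_Ln$ times.

Initially $|g(x)|\ge\|g\|_1/n$. Each execution of step 4 reduces $|g(x)|$ by a factor of at most $2n$. At termination, $|g(P)|\ge|g(x)|/2$. □

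Say that $X$ has *growth $(b,D)$*, where $b\ge2$ and $D\ge1$, if $|X_S|\le b|S|^D$ for all nonempty $S$. Projections inherit this property. By (F2), an $h$-bounded set has growth $(h+1,1)$.

For such sets, the marginal on the panel found by Algorithm 2.1 is a much smaller instance of the same problem. This allows a recursion.

**Theorem 2.3.** *There are $K=O_D(\log b)$ and $B=b^{O_D(\log b)}$, depending only on $b$ and $D$, such that every $g$ supported on an $n$-point set of growth $(b,D)$ satisfies*

$$\|g\|_1\le Bn^{8D}[g]_K.$$

**Proof.** Choose $n_0=O_D(b^{20})$ so that every $n\ge n_0$ satisfies

$$n\ge\max(2^{15},4^D),\qquad b(\ln n)^D\le n^{1/10}.$$

Put $K=\lceil2\ln n_0\rceil$ and $B=(2n_0)^{1+\log_2n_0}$. For $n<n_0$, the result is Lemma 2.2 with $L=2$.

For $n\ge n_0$, use Lemma 2.2 with $L=n^{1/(2D)}$. The resulting panel $S$ satisfies

$$\|g\|_1\le(2n)^{3D}\|g_S\|_1\le n^{3.2D}\|g_S\|_1,\qquad |X_S|\le bn^{1/2}(\ln n)^D\le n^{0.6}.$$

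By induction on $n$, we have $\|g_S\|_1\le Bn^{4.8D}[g]_K$, which completes the proof. □

### 2.5. Nearly Linear Error Amplification

The ordering in (F3) gives a much better exponent. The obstacle to isolating a point $x$ is a mass of other points that, at each locus separately, nearly all agree with $x$. We show that this can happen to only a limited number of points. The counting is in the spirit of divide-and-conquer bounds for Davenport–Schinzel sequences [14].

Let $X$ be $h$-bounded with $n$ points, and put

$$r=2h+1,\qquad \ell=r+2+\log_2n,\qquad \eta=2^{-r-1}/\ell .$$

Given weights $\omega\ge0$ on $X$ and a number $\tau>0$, call $x\in X$ *surrounded* if some $Y\subseteq X$ satisfies $\omega(Y)\ge\tau$ and

$$\omega(\{y\in Y:y_i\ne x_i\})\le\eta\,\omega(Y)\qquad\text{for every locus }i.$$

**Lemma 2.4.** *If $W=\omega(X)\le2n\tau$, then at most $2^{r+1}\ell^rW/\tau$ points are surrounded.*

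**Proof.** We may assume $W\ge\tau$. Represent the points of $X$, in the order (F3), by consecutive subintervals of $[0,W)$ whose lengths are their weights. Each locus becomes a step function with fewer than $r$ jumps. Let $J$ be the least integer with $2^J\ge2^rW/\tau$. Then $J\le\ell$ and $2^J\le2^{r+1}W/\tau$.

For a surrounded point $x$, let $\rho_x$ be the uniform probability measure on the intervals representing its set $Y$. Its density is at most $1/\tau$. Bisect $[0,W)$ a total of $J$ times, each time keeping a half of larger $\rho_x$-mass. The final interval has mass at most $W2^{-J}/\tau\le2^{-r}$.

At least $r$ of the discarded halves have mass greater than $\eta$. Indeed, such a step keeps at least half of the current mass, and any other step loses at most $\eta$. With fewer than $r$ such steps, the final mass would be at least $2^{1-r}-J\eta>2^{-r}$.

Assign to $x$ a *signature* consisting of the final interval and the numbers of $r$ such steps. There are at most $2^JJ^r$ signatures.

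Suppose that $x\ne x'$ have the same signature. Then there are $r$ disjoint intervals, each of mass greater than $\eta$ under both $\rho_x$ and $\rho_{x'}$. Choose $i$ with $x_i\ne x_i'$. In each of these intervals, the step function of locus $i$ takes both values $x_i$ and $x_i'$. It therefore has at least $r$ jumps, a contradiction. So signatures are distinct, and the bound follows. □

**Theorem 2.5.** *For every $h$ and $\gamma>0$ there are constants $K$ and $B$ such that every $g$ supported on an $h$-bounded set of $n$ points satisfies*

$$\|g\|_1\le Bn^{1+\gamma}[g]_K.$$

**Proof.** Assume $g\ne0$. Define $a\in(0,1)$ by $1/(1-a)=1+\gamma/2$.

*Choosing a scale.* Let $N(t)$ be the number of points with $|g(x)|\ge t$. Choose $\lambda>0$ maximizing $t^{1-a}N(t)$, and write $N=N(\lambda)$. Then $N(t)\le N(\lambda/t)^{1-a}$ for all $t>0$. Hence, for every $u>0$,

$$\sum_x\min(|g(x)|,u)=\int_0^uN(t)\,dt\le\frac{N\lambda^{1-a}u^a}{a}.\tag{2}$$

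The largest value of $|g|$ is at most $\lambda N^{1/(1-a)}$. Taking this as $u$ gives

$$\|g\|_1\le\lambda n^{1+\gamma/2}/a.\tag{3}$$

*Finding a pattern.* Put

$$R=(2^{r+3}\ell^r/a)^{1/a},\qquad \omega=\min(|g|,\lambda/R),\qquad \tau=\lambda/2.$$

Then $W\le2n\tau$, and (2) gives $W\le N\lambda R^{-a}/a$. By Lemma 2.4, at most $N/2$ points are surrounded. So some $x$ with $|g(x)|\ge\lambda$ is not surrounded.

Start with $S=\emptyset$, and let $Y$ always denote the set of points other than $x$ that agree with $x$ on $S$. While $\omega(Y)\ge\tau$, we can add a locus that removes more than an $\eta$ fraction of its weight. After at most $1+\eta^{-1}\ln(2n)$ additions, $\omega(Y)<\lambda/2$.

Now fewer than $R/2$ points of $Y$ have $|g|\ge\lambda/R$. Remove each of them by adding one more locus. On the remaining points $\omega=|g|$, so their total absolute value is less than $\lambda/2$. Thus $|g_S(x_S)|\ge\lambda/2$. With (3), this gives

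$$\|g\|_1\le(2/a)\,n^{1+\gamma/2}\|g_S\|_1,\qquad |S|\le s(n):=1+\eta^{-1}\ln(2n)+R/2 .$$

*Recursion.* For fixed $h$ and $\gamma$, the function $s(n)$ is polylogarithmic in $n$. By (F1) and (F2), $X_S$ is $h$-bounded and has at most $n'=1+hs(n)$ points. Choose $n_0$ so that, for $n\ge n_0$,

$$n'<n,\qquad (2/a)(n')^{1+\gamma}\le n^{\gamma/2}.$$

Lemma 2.2 supplies $K$ and $B$ that work for all $n<n_0$. For $n\ge n_0$, induction gives $\|g_S\|_1\le B(n')^{1+\gamma}[g]_K$, and the result follows. □

### 2.6. Excluding Spurious Profiles

An algorithm that fits panel frequencies might return a distribution with no good phylogeny. Nonnegativity lets us control such solutions too.

**Lemma 2.6.** *Let $A\ge1$. Suppose that $\|g\|_1\le A[g]_K$ for every $g$ supported on $X$ or on a projection of $X$. If the tumor $\mu$ is supported on $X$ and $\nu$ is any distribution on $\Sigma^d$, then*

$$\|\mu-\nu\|_1\le3(q+1)\,dA^3\,[\mu-\nu]_{2K+1}.$$

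**Proof.** Let $F$ be a function with $|F|\le1$ on a projection of $X$. By hypothesis, $|\sum F(x)g(x)|\le A[g]_K$ for all $g$ on that projection. By linear programming duality, $F$ agrees there with a combination $\sum_Pc_P\mathbf 1_P$ of $K$-patterns satisfying $\sum_P|c_P|\le A$.

For $j\in[d]$ and $c\in\Sigma$, apply this to the function on $X_{[j-1]}$ that equals $1$ at $y$ if $(y,c)\notin X_{[j]}$, and equals $0$ otherwise. Call the resulting combination $F_{j,c}$. It depends only on the first $j-1$ loci. Define

$$Q(z)=\sum_{j,c}\mathbf 1[z_j=c]\,F_{j,c}(z)^2.$$

Then $Q=0$ on $X$. If $z\notin X$, the first $j$ with $z_{[j]}\notin X_{[j]}$ contributes a term equal to $1$, so $Q(z)\ge1$.

The function $Q$ is a combination of $(2K+1)$-patterns whose coefficients have total absolute value at most $(q+1)dA^2$. Writing $\delta=[\mu-\nu]_{2K+1}$, we obtain

$$\zeta:=\nu(\Sigma^d\setminus X)\le\mathbb E_\nu Q-\mathbb E_\mu Q\le(q+1)dA^2\delta .$$

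Finally, $g=\nu\mathbf 1_X-\mu$ is supported on $X$ and has $[g]_K\le\delta+\zeta$. Hence $\|\mu-\nu\|_1=\zeta+\|g\|_1\le\zeta+A(\delta+\zeta)$, which gives the bound. □

### 2.7. Reconstructing the Population

The input consists of estimates $\hat\mu(P)$ for all $k$-patterns, each with error at most $\delta$. We build candidate profiles one locus at a time, as in [3], and then fit their frequencies.

**Algorithm 2.2.** Reconstruction from panel frequencies

1. Let $Z_0$ contain only the empty profile.
2. For $j=1,\dots,d$, let $Z_j$ consist of those $z\in Z_{j-1}\times\Sigma$ such that $\hat\mu(P)>\delta$ for every $k$-pattern $P$ on loci in $[j]$ that contains $z$.
3. By linear programming, return a distribution $\nu$ on $Z_d$ minimizing $\max_P|\nu(P)-\hat\mu(P)|$ over $k$-patterns.

**Lemma 2.7.** *Suppose that $\mu$ has at most $n$ clones and $\delta<1/(2n)$. Then $[\nu-\mu]_k\le4n\delta$. If the support $X$ of $\mu$ contains no box on $k$ loci, the running time is polynomial in $((q+1)d)^k$ and the input length.*

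**Proof.** Every clone of frequency greater than $2\delta$ survives step 2. So $\mu(Z_d)\ge1-2n\delta>0$. Conditioning $\mu$ on $Z_d$ changes the probability of each pattern by at most $2n\delta$. The optimum in step 3 is therefore at most $(2n+1)\delta$, and $[\nu-\mu]_k\le(2n+2)\delta\le4n\delta$.

A pattern with $\hat\mu(P)>\delta$ has $\mu(P)>0$. Thus $(Z_j)_S\subseteq X_S$ whenever $S\subseteq[j]$ and $|S|\le k$. If $X$ contains no box on $k$ loci, neither does $Z_j$, and (1) bounds $|Z_j|$. This bounds both the enumeration and the size of the linear program. □

## 3. RESULTS AND ANALYSIS

### 3.1. The Critical Panel Size

Let $k^*(h)$ be the least $k$ such that, for every $d$, any two distinct $h$-bounded tumors differ on some $k$-pattern.

**Theorem 3.1.** *We have $k^*(h)\le\kappa(h)$ for every $h$, and $k^*(h)\ge\kappa(h)-1$ for all sufficiently large $h$. Moreover, $k^*(h)=\kappa(h)$ outside a set of integers of natural density zero.*

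**Proof.** The upper bound is Lemma 2.1 with $g=\nu-\mu$ and $K=d$.

For the lower bounds, take $m$ loci with copy numbers in $\{2,3\}$. Identify these profiles with the cube $\{0,1\}^m$, with the root at $0$. The uniform distributions on the even and on the odd vertices agree on all $(m-1)$-patterns. We show that, for large $m$, both are $h$-bounded whenever $h\ge h_m$, where

$$h_m=\Big(1+O\Big(\frac{\log m}{m}\Big)\Big)\frac{2^{m-1}}m.\tag{4}$$

*Short trees.* Consider $\{0,1\}^t$, and choose $s$ maximal with $2^s-1\le t$. The vertices whose first $2^s-1$ coordinates form a Hamming codeword make up a dominating set. It contains $0$ and has size $2^{t-s}\le2^{t+1}/t$.

While a dominating set of a connected graph is disconnected, two of its components are within distance three and can be joined by adding at most two vertices. We thus obtain a connected dominating set of size at most $6\cdot2^t/t$. Take a spanning tree of it, and attach the remaining vertices of one parity as leaves. For either parity, this gives a tree containing $0$ and all vertices of that parity, with at most $2^{t-1}(1+12/t)$ edges.

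*Balancing the loci.* Split the $m$ coordinates into $u=\lceil2\log_2m\rceil$ address coordinates and $t=m-u$ others. Fix the parity class to be covered. In the subcube at each address, place the short tree of the appropriate parity, with its $t$ coordinates cyclically rotated. Among the $2^{u-1}$ addresses of each parity, use the $t$ rotations as equally as possible.

Over all $t$ rotations of one tree, each coordinate changes as many times as the tree has edges. Each of the $t$ coordinates therefore changes at most

$$2\lceil2^{u-1}/t\rceil\cdot2^{t-1}(1+12/t)$$

times in total, which has the form (4). Join the copies of $0$ by a spanning tree of the address cube. This changes each address coordinate fewer than $2^u=O(m^2)$ times. The result is the required phylogeny, so $h\ge h_m$ implies $k^*(h)\ge m$.

*Conclusion.* By minimality of $\kappa=\kappa(h)$, we have $h\ge2^{\kappa-1}/\kappa$. For large $h$ this exceeds $h_{\kappa-1}$, so $k^*(h)\ge\kappa-1$. We also get $k^*(h)\ge\kappa$ unless $2^{\kappa-1}/\kappa\le h<h_\kappa$. By (4), the union of these intervals has density zero. □

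### 3.2. Stability and Efficient Recovery

**Theorem 3.2.** *Let $\mu$ be $h$-bounded with at most $n$ clones. Let $\nu$ be a distribution on $\Sigma^d$, and put $\Delta=[\mu-\nu]_{\kappa(h)}$. For each $\gamma>0$ there is $C=C(h,\gamma)$ such that:*

*(a) if $\nu$ is also $h$-bounded with at most $n$ clones, then $\|\mu-\nu\|_1\le Cn^{1+\gamma}\Delta$;*

*(b) for every $\nu$, $\|\mu-\nu\|_1\le Cdn^{3+\gamma}\Delta$;*

*(c) for every $\nu$, uniformly in $h$, $\|\mu-\nu\|_1\le(h+1)^{O(\log(h+1))}dn^{24}\Delta$.*

*The exponent in (a) cannot be made smaller than $1$.*

**Proof.** In all three cases, $\nu-\mu$ is nonnegative outside the support of $\mu$. So Lemma 2.1 bounds $[\mu-\nu]_K$ by $(2q)^{K(K+1)}\Delta$ for any $K$.

For (a), combine this with Theorem 2.5 applied to the union of the supports, which is $2h$-bounded. For (b), combine it with Lemma 2.6, taking $A=Bn^{1+\gamma/3}$ from Theorem 2.5. For (c), take $A$ from Theorem 2.3 with growth $(h+1,1)$. In that case $K=O(\log(h+1))$, so the factor from Lemma 2.1 has the stated form.

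For the last assertion, let $\mu$ be uniform on $n$ profiles, each with a single gain at a different locus. Let $\nu$ be concentrated on the diploid profile. Both are 1-bounded, $\|\mu-\nu\|_1=2$, and $\Delta\le\kappa(h)/n$. □

We allow measurement noise of the following kind. A true count $a$ is reported as $b$ with probability $\Gamma(a,b)$, independently across loci and cells. The matrix $\Gamma$ is known and invertible. Error-free measurement is the case $\Gamma=I$.

**Theorem 3.3.** *Fix $h$ and $\Gamma$. There is a constant $C$ with the following property. Let $\mu$ be $h$-bounded on $d\ge\kappa(h)$ loci with at most $n\le1+hd$ clones, and let $\varepsilon,\beta\in(0,1/2)$. Given*

$$Cd^2n^{10}\varepsilon^{-2}\log(d/\beta)$$

*cells for each panel of size $\kappa(h)$, one can compute $\nu$ such that $\|\nu-\mu\|_1\le\varepsilon$ with probability at least $1-\beta$. The time is polynomial in $d$, $1/\varepsilon$ and $\log(1/\beta)$. The conclusion still holds if the sampled population is only within total variation distance $\varepsilon/(Cdn^5)$ of $\mu$.*

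**Proof.** For a cell with reported counts $y$, the quantity

$$\prod_{i\in S}\Gamma^{-1}(y_i,a_i)\tag{5}$$

is a bounded, unbiased estimator of the frequency of the pattern $\{z_S=a\}$. Put $\delta=\varepsilon/(C_1dn^5)$ with $C_1$ large. For sufficiently large $C$, Hoeffding's inequality and a union bound show that, with probability at least $1-\beta$, all $\kappa$-pattern frequencies are estimated to within $\delta/2$. The permitted contamination adds at most $\delta/2$.

Run Algorithm 2.2 with $k=\kappa$. By (F2), a projection of the support to $\kappa$ loci has at most $1+h\kappa<2^\kappa$ points, so there is no box on $\kappa$ loci. Lemma 2.7 gives the running time and $[\nu-\mu]_\kappa\le4n\delta$. Theorem 3.2(b) with $\gamma=1$ gives $\|\nu-\mu\|_1\le\varepsilon$. □

No lower bound on clone frequencies is needed, and $n=1+hd$ is always a valid choice. If all clones do have frequency at least $f$, take $\varepsilon=\rho f$ with $\rho<1/2$. The profiles with $\nu(x)>f/2$ are then exactly the clones, and each frequency has relative error at most $\rho$.

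This also recovers the tree distribution of [11]. That model weights a spanning tree of the clones by $\prod_{e=(u,v)}f_up_e$, where $f_u$ is the parent frequency and $p_e$ is the prior probability of the event. For fixed priors, provided some tree has positive weight, the normalized probability of every tree is recovered to within a factor $((1+\rho)/(1-\rho))^n$.

### 3.3. Other Models of Progression

The passage from identifiability to efficient recovery does not depend on bounded recurrence. Define a *model* to be any family $\mathcal M$ of sets of profiles, on arbitrary numbers of loci, that is closed under projection. A tumor belongs to $\mathcal M$ if its support is contained in a member of $\mathcal M$.

**Theorem 3.4.** *Fix a model $\mathcal M$ and $k\ge1$. Suppose that any two distinct tumors of $\mathcal M$ on the same loci differ on some $k$-pattern. Then there are constants $C,c$ and a polynomial-time algorithm with the following property. Given the $k$-pattern frequencies of a tumor $\mu$ in $\mathcal M$ to within $\varepsilon/(Cd^c)$, where $\varepsilon\in(0,1)$, it returns $\nu$ with $\|\nu-\mu\|_1\le\varepsilon$. In particular, polynomially many cells assayed with $k$ probes each suffice.*

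**Proof.** No member of $\mathcal M$ contains a box on $k+1$ loci. Otherwise the even and odd halves of that box would give two tumors of $\mathcal M$ with the same $k$-pattern frequencies.

By (1), all members have growth $((q+1)^{2k},k)$, and $\mu$ has $O(d^k)$ clones. Theorem 2.3 and Lemma 2.6 therefore give a constant $K'\ge k+1$ such that, for every distribution $\nu$,

$$\|\mu-\nu\|_1\le O(d^{1+24k^2})\,[\mu-\nu]_{K'}.\tag{6}$$

It remains to estimate $K'$-patterns. The model has finitely many members on at most $K'$ loci, and we build their list into the algorithm. For two such members $X,X'$ on the same loci, consider the differences $w-w'$ of nonnegative measures of equal mass supported on $X$ and $X'$. These form a finitely generated, and hence closed, cone. By hypothesis, $[\cdot]_k$ is positive at its nonzero points. Compactness gives a constant $C_0$ such that $[g]_{K'}\le C_0[g]_k$ on all these cones.

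Let $\delta$ be the input error. For each panel $S$ with $|S|\le K'$, use linear programming over the listed supports to find a tumor of $\mathcal M$ on $S$ that matches the estimates to within $\delta$. One exists, namely $\mu_S$. Any solution matches $\mu_S$ on every pattern to within $2C_0\delta$.

Run Algorithm 2.2 with these $K'$-pattern estimates. Lemma 2.7 and (6) give polynomial running time and error $O(d^{1+k+24k^2})\delta$. The statement about cells follows from Hoeffding's inequality. □

By (F1), the $h$-bounded sets form a model. So efficient recovery holds at the exact threshold $k^*(h)$ for every $h$, including any for which $k^*(h)<\kappa(h)$.

### 3.4. Low Coverage

Suppose now that each locus of each cell is read with a known probability $p$, independently of everything else. The values read may be subject to the noise $\Gamma$.

**Theorem 3.5.** *Fix $h$ and $\Gamma$, and let $k=k^*(h)$. An $h$-bounded tumor can be recovered to $\ell_1$ error $\varepsilon$, with probability at least $1-\beta$, from*

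$$p^{-k}\operatorname{poly}(d,1/\varepsilon)\log(1/\beta)$$

*cells, where $\varepsilon,\beta\in(0,1/2)$. The polynomial does not depend on $p$, and the time is polynomial in the size of the data. Conversely, there are $d_0$ and $\varepsilon_0,c>0$ such that, for every $d\ge d_0$, achieving error $\varepsilon_0$ with probability $2/3$ on all $h$-bounded tumors requires at least $cp^{-k}$ cells.*

**Proof.** Use $p^{-|S|}$ times (5) when all of $S$ is read, and zero otherwise. This estimator is unbiased, and its magnitude and variance are both $O(p^{-k})$. By Bernstein's inequality, $O(p^{-k}\delta^{-2}\log(d/\beta))$ cells estimate all $k$-patterns to within $\delta\le1$. Apply Theorem 3.4.

For the converse, minimality of $k$ gives distinct $h$-bounded tumors $\mu,\mu'$ on some $d_0$ loci that agree on all $(k-1)$-patterns. Keep any further loci diploid, and put $\varepsilon_0=\|\mu-\mu'\|_1/3$.

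Conditional on any set of read loci that includes fewer than $k$ of the first $d_0$, the two tumors give the same distribution of observations. Their data from $N$ cells are therefore within total variation distance $N\binom{d_0}{k}p^k$. An estimator that succeeds on both requires this distance to be at least $1/3$. □

## 4. DISCUSSION

The proposal in [11] to combine different probe sets can be carried out for any number of loci when recurrence is bounded and all panels of the critical size are measured. That size grows only logarithmically with the recurrence. Below the threshold, there are tumors that no amount of data can distinguish. At the threshold, for fixed recurrence, polynomially many cells suffice. The same threshold is the exponent in the worst-case cost of reducing sequencing coverage.

These results establish feasibility and do not yet give a laboratory protocol. The constants are large, the polynomial in Theorem 3.3 has not been optimized, and we have not tested the algorithm on data. The method uses all $\binom d{\kappa}$ panels. Random coverage supplies these automatically, but FISH would require a separate assay for each. The bound on recurrence is an assumption about the tumor, and the permitted contamination is only inverse polynomial. Finally, when several phylogenies explain the same complete profiles, the recovered distribution leaves the same ambiguity.

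Three questions remain open. The first is how few panels suffice when each can be chosen after seeing earlier results. The second is whether an efficient algorithm can attain the nearly linear amplification of Theorem 3.2(a). The third is whether the quasipolynomial dependence on $h$ in Theorem 3.2(c) can be made polynomial, which would matter for highly unstable genomes.
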